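# AVERAGED LAGRANGE MULTIPLIERS FOR A SMOOTHED VECTOR-VALUED MINIMAX

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scalarized vector minimax problem with Lipschitz data, and with bounded stable constraints over solid semialgebraic cones, is mollified with radii $\varepsilon_k\downarrow0$. The Lagrange multipliers at global solutions of the smoothed problems can diverge for almost every perturbation of the constraints. Their arithmetic means converge locally in measure to the gradient of the unsmoothed minimax value, for all such problems, if and only if $\log(1/\varepsilon_k)$ is rapidly varying. For problems with linear growth at both levels, the exact condition is that $1/\varepsilon_k$ is rapidly varying. The radii $2^{-2^k}$ give convergence almost everywhere, with an iterated logarithm bound of the best possible order.

*Mathematics subject classification*: primary 90C31; secondary 49K35, 90C29, 14P10.

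*Keywords and phrases*: Nonsmooth vector-valued minimax, mollifier, Lagrange multiplier, shadow price, law of the iterated logarithm.

## 1. Introduction

Lagrange multipliers serve both as optimality conditions and as shadow prices, that is, as derivatives of the optimal value. For a Lipschitz problem, multipliers may be obtained by mollifying the data and letting the smoothing radius tend to zero (see [7]). Craven and Luu [8] treated a vector minimax in this way. Hypotheses (iv) and (v) of their Theorem 1 assume that the smoothed multipliers have limits. This paper asks what happens without that assumption. Do the smoothed multipliers still determine the shadow prices of the nonsmooth problem, and which radii must be used?

Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^r$, $h:\mathbb R^m\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^s$ be Lipschitz. Let $Q\subset\mathbb R^r$, $S\subset\mathbb R^p$ and $T\subset\mathbb R^s$ be closed convex cones with interior points, where $S$ and $T$ are semialgebraic (for example polyhedral or semidefinite cones). Fix a nonempty compact convex semialgebraic set of weights $B\subset Q^*\setminus\{0\}$, and let $\sigma(z):=\min_{\tau\in B}\tau z$. For a parameter $w=(a,b,c)\in\mathbb R^d$, $d=r+p+s$, consider

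$$\text{(MM)}\qquad v(w):=\min_{x\in X(c)}V(x,w),\qquad V(x,w):=\max_{y\in Y(b)}\sigma(f(x,y)-a),$$

where $X(c):=\{x:c-g(x)\in T\}$ and $Y(b):=\{y:b-h(y)\in S\}$. Since $\sigma$ increases strictly along $\operatorname{int}Q$, an inner solution $\hat y(x)$ is a weak maximum of $f(x,\cdot)$, and an outer solution is a weak minimum of $f(x,\hat y(x))$. Thus (MM) selects a weak minimax of the kind studied in [8].

Throughout, (MM) is assumed *stable* on an open set $\Omega\subset\mathbb R^d$. This means that, for $w\in\Omega$, the sets $X(c)$ and $Y(b)$ are nonempty and bounded, that

$$(\forall y\in Y(b))(\forall\xi\in\partial h(y))\qquad 0\in\operatorname{int}[h(y)-b+\xi(\mathbb R^m)+S],\tag{1.1}$$

and that the corresponding condition holds for $g$. Here $\partial$ is the Clarke generalized Jacobian [6]. The problem has *linear growth at $w$* if, for some $\chi>0$, $\bar x\in X(c)$ and $\bar y\in Y(b)$,

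$$V(x,w)\ge v(w)+\chi|x-\bar x|,\qquad \sigma(f(\bar x,y)-a)\le v(w)-\chi|y-\bar y|\tag{1.2}$$

for all $x\in X(c)$ and $y\in Y(b)$.

A positive nondecreasing sequence $(u_k)$ is *rapidly varying* if $u_{\lceil\theta N\rceil}/u_N\to0$ for each $\theta\in(0,1)$. Mollify both variables with radii $\varepsilon_k\downarrow0$, and average the first $N$ multiplier vectors. Theorems 1–3 show that these means converge to $\nabla v$, locally in measure,

- for every stable problem, if and only if $\log(1/\varepsilon_k)$ is rapidly varying;
- for every stable problem with linear growth almost everywhere, if and only if $1/\varepsilon_k$ is rapidly varying.

So halving the radius at each step suffices under linear growth. In general even $\varepsilon_k=\exp(-k^{100})$ fails, whereas squaring the radius at each step always succeeds. Without averaging, no sequence $(\varepsilon_k)$ succeeds for all problems.

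The usual theory of smoothing (see [9], [5]) shows that cluster points satisfy conditions of Clarke type. These need not identify $\nabla v$, since generalized gradients are typically as large as possible [4]. The envelope theorems of [14] use differentiability in the parameter. For a value function with one level of optimization, Alcantara and Takeda [1] prove gradient consistency of certain smoothings under structural hypotheses on the objective. Also for one level, Pauwels [15] shows that the Clarke formula gives the gradient almost everywhere for definable data, and can fail for other Lipschitz data. Here no convexity, regularity or definability of $f,g,h$ is assumed. Komlós's theorem [12] would give convergent means along some subsequence, depending on the problem. The present results determine the sequences that serve for all problems.

Two borrowed ideas are used. One is Yomdin's method of replacing smooth data by polynomials and bounding the semialgebraic complexity (see [18], and [17] for maxima of smooth families). The other is the approximation of derivatives by dyadic martingales, as in Makarov's law of the iterated logarithm [13].

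Elements of dual cones are row vectors, and $d_H$ is Hausdorff distance. If $J$ is a cube, then $3J$ is the concentric cube with three times the side. Constants $C$ may depend on the problem, the mollifiers and a fixed cube of parameters, but not on the smoothing radii.

## 2. Smoothed minimax problem

Let $\phi$ and $\psi$ be nonnegative radial $C^\infty$ functions on $\mathbb R^n$ and $\mathbb R^m$, supported in the unit balls, with integrals $1$. For $\alpha,\beta\in(0,1)$, let

$$f_{\alpha\beta}(x,y):=\iint f(x-\alpha x',y-\beta y')\phi(x')\psi(y')\,dx'dy',$$

and define $g_\alpha$ and $h_\beta$ likewise. Substituting these in (MM) defines $X_\alpha$, $Y_\beta$, $V_{\alpha\beta}$ and $v_{\alpha\beta}$. (The shifts and the quadratic term used in [8] depend on a known solution, and are omitted.) Write

$$\varepsilon:=\max(\alpha,\beta),\qquad\delta:=\min(\alpha,\beta).$$

Let $x$ solve the smoothed outer problem at $w$, and let $y_1,\dots,y_l$ solve the smoothed inner problem at $x$. Omitting the subscripts $\alpha,\beta$, the Karush-Kuhn-Tucker conditions are

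$$\text{(KT)}\qquad\begin{gathered}\tau_if_y(x,y_i)=\lambda_ih'(y_i),\qquad \textstyle\sum_i\mu_i\tau_if_x(x,y_i)+\pi g'(x)=0,\\ \tau_i(f(x,y_i)-a)=\sigma(f(x,y_i)-a),\quad\lambda_i(b-h(y_i))=0,\quad\pi(c-g(x))=0,\end{gathered}$$

with $\tau_i\in B$, $\lambda_i\in S^*$, $\pi\in T^*$, $\mu_i>0$ and $\sum\mu_i=1$. A *multiplier vector* at $w$ is any vector

$$\Gamma=\Big(-\sum\mu_i\tau_i,\ \sum\mu_i\lambda_i,\ -\pi\Big)\in\mathbb R^d$$

obtained in this way. Neither solutions nor multipliers need be unique.

**PROPOSITION 1.** *Let $W\subset\Omega$ be a compact cube. For sufficiently small $\alpha,\beta$, and all $w,w'\in W$,*

$$d_H(Y_\beta(b),Y_\beta(b'))\le C|b-b'|,\qquad d_H(Y_\beta(b),Y(b))\le C\beta,$$

*and similarly for $X_\alpha$. Consequently $v_{\alpha\beta}$ and $v$ are $C$-Lipschitz on $W$, and $|v_{\alpha\beta}-v|\le C\varepsilon$ there. A multiplier vector exists at each $w\in W$.*

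PROOF. Work on a slightly larger cube. Choose $e_S$ so that $e_S+u\in\operatorname{int}S$ whenever $|u|\le1$, and choose $e_T$ similarly. If $L$ is a Lipschitz constant of $h$, then

$$Y_\beta(b-L\beta e_S)\subset Y(b)\subset Y_\beta(b+L\beta e_S).\tag{2.1}$$

Also $Y(b')\subset Y(b+te_S)$ when $|b'-b|\le t$. Hence, for small $\beta$, the sets $Y_\beta(b)$ are nonempty and uniformly bounded.

There is $\kappa>0$ such that, for small $\beta$,

$$|\lambda h_\beta'(y)|\ge\kappa|\lambda|\quad\text{whenever } y\in Y_\beta(b),\ \lambda\in S^*,\ \lambda(b-h_\beta(y))=0.\tag{2.2}$$

Otherwise, upper semicontinuity of $\partial h$ gives limits $y\in Y(b)$, $\xi\in\partial h(y)$ and $0\ne\lambda\in S^*$, with $\lambda\xi=0$ and $\lambda(b-h(y))=0$. This contradicts (1.1).

Let $y\in Y_\beta(b)$, and let $K$ be the tangent cone to $S$ at $b-h_\beta(y)$. Its dual consists of the vectors $\lambda$ in (2.2). By separation, $-e_S-h_\beta'(y)y'\in K$ for some $y'$ with $|y'|\le R:=|e_S|/\kappa$. If $|u|\le1$, then $u-h_\beta'(y)y'\in\operatorname{int}K$, so $y+ty'\in Y_\beta(b+tu)$ for small $t>0$.

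Thus, for each $y_0$, the lower semicontinuous function $b\mapsto\operatorname{dist}(y_0,Y_\beta(b))$ has upper Dini derivative at most $R$ in every unit direction. It is therefore $R$-Lipschitz. This proves the first estimate, and (2.1) then gives the second. The assertions about the values follow, since $|f_{\alpha\beta}-f|\le C\varepsilon$.

Finally, (2.2) is a constraint qualification. By the estimate for marginal functions [16, Theorem 10.13], the generalized gradient of $V_{\alpha\beta}(\cdot,w)$ at $x$ lies in the convex hull of the vectors $\tau(f_{\alpha\beta})_x(x,y)$, where $y$ is an inner solution and $(\tau,\lambda)$ satisfies the inner conditions in (KT). The multiplier rule for the outer problem now gives (KT). □

The next lemma adapts the usual proof of Sard's theorem.

**LEMMA 1.** *Let $P,L,q$ be $C^\infty$ functions on a manifold $M$, and let $u$ be Lipschitz on an open interval containing $P(M)$. Let $Z$ be the set where $L=u\circ P$ and $dL=q\,dP$. Then, for almost every $t$, $q=u'(t)$ on $Z\cap P^{-1}(t)$.*

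PROOF. Use induction on $l=\dim M$, the case $l=0$ being trivial. By Sard's theorem, points with $dP=0$ may be discarded. So work in a chart having $P$ as a coordinate.

The form $\omega:=dL-q\,dP$ vanishes on $Z$. The points of $Z$ where it does not vanish to infinite order lie in countably many hypersurfaces, namely the regular zero sets of derivatives of its coefficients. The inductive hypothesis applies to these.

Consider the remaining points $z\in Z$ for which $u'(P(z))$ exists and differs from $q(z)$. Each has an integer $i$ such that

$$|u(t)-u(P(z))-q(z)(t-P(z))|\ge(2/i)|t-P(z)|\quad\text{for }|t-P(z)|\le1/i.$$

Fix $i$, and fix a compact cube in the chart on which $P$ and $q$ oscillate by at most $1/i$. For two such points $z,z'$ in the cube, integrate $dL=q\,dP+\omega$ along the segment joining them. This gives

$$|L(z')-L(z)-q(z)(P(z')-P(z))|\le(1/i)|P(z')-P(z)|+O(|z'-z|^{l+1}).$$

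Hence $|P(z')-P(z)|=O(|z'-z|^{l+1})$, uniformly. Division into $N^l$ equal subcubes shows that the image of these points under $P$ has outer measure $O(1/N)$, so it is null. Countably many integers and cubes suffice. □

**PROPOSITION 2.** *For $W,\alpha,\beta$ as in Proposition 1, and almost every $w\in W$, every multiplier vector at $w$ equals $\nabla v_{\alpha\beta}(w)$.*

PROOF. The semialgebraic sets $B$, $S^*$ and $T^*$ are finite unions of $C^\infty$ manifolds. Fix $l$, confine each of $\tau_i,\lambda_i,\pi$ to one of these manifolds, and confine $\mu$ to the open simplex. With the smoothed data, form

$$L:=\sum_i\mu_i\big[\tau_i(f(x,y_i)-a)+\lambda_i(b-h(y_i))\big]-\pi(c-g(x)).$$

At a point defining a multiplier vector $\Gamma$, we have $L=v_{\alpha\beta}(w)$ and $L_w=\Gamma$. By (KT), $L$ is stationary there in $x$ and $y_i$. It is stationary in $\tau_i,\lambda_i,\pi$, because each of these minimizes or maximizes its own term over its manifold. It is stationary in $\mu$, because all the brackets are equal.

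Fix all coordinates of $w$ except one, call that one $P$, and apply Lemma 1 with $q$ the corresponding entry of $\Gamma$. The set of pairs $(w,\Gamma)$ is a countable union of compact sets, so the exceptional set of $w$ is measurable. Fubini's theorem completes the proof. □

For nonincreasing sequences $\alpha_k,\beta_k\to0$, define $\varepsilon_k,\delta_k$ as above. Let $\Gamma_k(w)$ be any measurable choice of multiplier vector for the $k$th problem (zero if there is none), and put

$$\bar\Gamma_N:=\frac1N\sum_{k=1}^N\Gamma_k.$$

Finitely many terms do not affect the limiting behaviour. So, on a given cube, terms with radii too large for the propositions will be ignored.

## 3. Oscillation of the smoothed gradient

Fix a closed dyadic cube $D$, of side $2^{-j_0}$, with $3D\subset\Omega$. Each compact subset of $\Omega$ is covered by finitely many such cubes. For $j\ge j_0$, let $P_j$ replace a function by its averages over dyadic cubes of side $2^{-j}$.

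The function $v_{\alpha\beta}$ is not smooth, and its gradient can oscillate on scales far below $\delta$. The purpose of this section is to show that the oscillation is small, on average, below a fixed power of $\delta$. Two classical results are required.

(J) *Jackson's theorem* (see [2]). If the derivatives of orders $1,\dots,k$ of a function on $\mathbb R^l$ are continuous and bounded by $M$, and $N\ge k$, then some polynomial of degree at most $N$ approximates it within $C(k,l,R)MN^{-k}$ on a given ball of radius $R$.

(E) *Quantifier elimination* (see [3, Chapters 11 and 14]). Consider first order formulas over $\mathbb R$ with one free variable, with fixed numbers of quantified variables and of polynomials, and with degrees at most $N\ge2$. The set defined by such a formula has at most $N^A$ boundary points, where $A$ is independent of $N$ and of the coefficients.

**PROPOSITION 3.** *There is an integer $A\ge1$, depending only on the dimensions and on $B,S,T$, with the following property. Let $\alpha,\beta$ be sufficiently small, and let $J\subset D$ be a dyadic cube of side $\ell\ge\delta$. Suppose that two fixed closed balls, of radii at most $R\ell$, meet $X_\alpha(c)$ and $Y_\beta(b)$ respectively for all $w\in3J$, and that confining $x$ and $y$ to them does not change $v_{\alpha\beta}$ on $3J$. Then, whenever $2^{-j}\le\ell$,*

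$$\frac1{|J|}\int_J|\nabla v_{\alpha\beta}-P_j\nabla v_{\alpha\beta}|\le C_R\,(\ell/\delta)^A(2^j\ell)^{-1/2}.\tag{3.1}$$

PROOF. Divide all variables, function values and radii by $\ell$. This preserves Lipschitz constants, the cones and $\sigma$. So assume $\ell=1$, and write $u:=v_{\alpha\beta}$ and $\Delta_zu:=u(\cdot+z)-u$. Constants may depend on $R$. We first prove that, for some constant $t_0>0$,

$$\int_J|\Delta_z\Delta_{z'}u|\le C\delta^{-A}t^{3/2}\qquad(|z|,|z'|\le t\le t_0).\tag{3.2}$$

Replace the smoothed data by polynomials $\tilde f,\tilde g,\tilde h$ of degree at most $N$, keeping $x,y$ in the two balls. Denote the feasible sets and the value by $\tilde X,\tilde Y,\tilde u$. The inequality $\tilde u(w)\le\xi$ says that

$$(\exists x\in\tilde X(c))(\forall y\in\tilde Y(b))(\exists\tau\in B)\quad\tau(\tilde f(x,y)-a)\le\xi.$$

By (E), there is an integer $A$, depending only on the stated objects, such that each superlevel set of $\Delta_{z'}\tilde u$ has at most $N^A$ boundary points on each line segment.

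Put $k:=4A$ and $N:=\lceil k\delta^{-1}t^{-2/k}\rceil$. The derivatives of orders $1,\dots,k$ of the smoothed data are bounded by $C\delta^{-k}$. By (J), the polynomials may be chosen with error at most $\eta:=Ct^2$ on the balls. The inclusions used in (2.1) give

$$u(a,b-\eta e_S,c+\eta e_T)-C\eta\le\tilde u(w)\le u(a,b+\eta e_S,c-\eta e_T)+C\eta$$

for $w\in2J$, provided that $t_0$ is small. Since $u$ is $C$-Lipschitz, $|\tilde u-u|\le Ct^2$ on $2J$. In particular, $F:=\Delta_{z'}\tilde u$ satisfies $|F|\le Ct$ within distance $t$ of $J$.

Fix a line parallel to $z$, and a level $\xi$. Consider the points $w\in J$ on that line for which exactly one of $F(w)$ and $F(w+z)$ exceeds $\xi$. They form a set of length at most $N^At$. Integrating over $|\xi|\le Ct$, and then over lines, gives

$$\int_J|\Delta_zF|\le CN^At^2\le C\delta^{-A}t^{3/2}.$$

Replacing $\tilde u$ by $u$ costs at most $Ct^2$. This proves (3.2).

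Let $\mathbf e$ be a coordinate vector, and put $G_t:=t^{-1}\Delta_{t\mathbf e}u$. Then $G_t-G_{t/2}=t^{-1}\Delta_{t\mathbf e/2}^2u$. Summing (3.2) over $t,t/2,t/4,\dots$ gives

$$\|\partial_{\mathbf e}u-G_t\|_{L^1(J)}\le C\delta^{-A}t^{1/2}.$$

If $t=2^{-j}\le t_0/\sqrt d$, then (3.2) also gives

$$\|G_t-P_jG_t\|_{L^1(J)}\le2^d\sup_{|z|\le\sqrt d\,t}\|\Delta_zG_t\|_{L^1(J)}\le C\delta^{-A}t^{1/2}.$$

Since $P_j$ is a contraction of $L^1(J)$, (3.1) follows. For larger $2^{-j}$, it follows from $|\nabla u|\le C$. □

**PROPOSITION 4.** *Let $j(\varepsilon):=\lfloor\log_2(1/\varepsilon)\rfloor$ and $e:=\nabla v_{\alpha\beta}-P_{j(\varepsilon)}\nabla v$. For sufficiently small $\alpha,\beta$, we have $|e|\le C$ on $D$, and:*

(a) *$|P_je|\le C2^j\varepsilon$ for $j_0\le j\le j(\varepsilon)$;*

(b) *$\|e-P_je\|_{L^1(D)}\le C\delta^{-A}2^{-j/2}$ for $j\ge j(\varepsilon)$;*

(c) *if a dyadic cube $J\subset D$ of side $2^{-j(\varepsilon)}$ contains a point where (1.2) holds with constant $\chi$, then, for $j\ge j(\varepsilon)$,*

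$$\frac1{|J|}\int_J|e-P_je|\le C_\chi(\varepsilon/\delta)^A(2^j\varepsilon)^{-1/2}.$$

PROOF. The bound on $e$ comes from Proposition 1. If $j\le j(\varepsilon)$, then $P_je=P_j\nabla(v_{\alpha\beta}-v)$. Integration along coordinate lines, with $|v_{\alpha\beta}-v|\le C\varepsilon$, proves (a).

If $j\ge j(\varepsilon)$, then $e-P_je=\nabla v_{\alpha\beta}-P_j\nabla v_{\alpha\beta}$. So (b) is Proposition 3 with $J=D$, and with balls containing all the feasible sets.

For (c), let (1.2) hold at $w_0=(a_0,b_0,c_0)\in J$, and let $w\in3J$. By Proposition 1, $|V_{\alpha\beta}(x,w)-V(x,w_0)|\le C\varepsilon$ for every $x$. A smoothed outer solution $x$ at $w$ is within $C\varepsilon$ of some $x'\in X(c_0)$. Then

$$\chi|x'-\bar x|\le V(x',w_0)-v(w_0)\le C\varepsilon,$$

so $|x-\bar x|\le R_1\varepsilon$, with $R_1$ depending on $\chi$.

Now take any $x$ with $|x-\bar x|\le R_1\varepsilon$, and a smoothed inner solution $y$ at $x$. Choose $y'\in Y(b_0)$ within $C\varepsilon$ of $y$. Then

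$$\sigma(f(\bar x,y')-a_0)\ge V_{\alpha\beta}(x,w)-C_\chi\varepsilon\ge v(w_0)-C'_\chi\varepsilon.$$

By (1.2), $|y-\bar y|\le R_2\varepsilon$, with $R_2$ depending on $\chi$. Proposition 3 applies to these two balls, and gives (c). □

## 4. Necessary conditions for convergence

In this section $n=2$, $m=r=1$, $Q=\mathbb R_+$ and $B=\{1\}$. The constraints bound each of $\pm x_1,\pm x_2,\pm y$ above by a parameter in $(1,2)$, and $a$ is arbitrary. Such a problem is stable on $\Omega=\mathbb R\times(1,2)^6$, and smoothing leaves its constraints unchanged. Call it *simple* if, in addition, $f$ is concave in $y$ and (MM) has a unique solution for each $w$. Let $\pi_k$ be the multiplier of the constraint $x_1\le c_1$ in the $k$th smoothed problem.

**THEOREM 1.** *Let the mollifiers be given, and let $\alpha_k=\beta_k=\varepsilon_k\downarrow0$.*

(i) *There is a simple problem, with linear growth at every $w$, for which $\Gamma_k$ diverges almost everywhere.*

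(ii) *If $1/\varepsilon_k$ is not rapidly varying, there is a simple problem, with linear growth at every $w$, for which $\bar\Gamma_N$ diverges almost everywhere and does not converge locally in measure.*

(iii) *If $\log(1/\varepsilon_k)$ is not rapidly varying, there is a simple problem for which $\bar\Gamma_N$ diverges almost everywhere and does not converge locally in measure.*

(iv) *If $\varepsilon_k=2^{-2^k}$, there is a simple problem with $v(w)=-a-2c_1$ for which, almost everywhere,*

$$\limsup_{N\to\infty}\frac{\sum_{k\le N}(\pi_k-2)}{\sqrt{2N\log\log N}}=1.$$

PROOF. The maximum over $y$ will create corners which the mollifier does not round off. The minimum over $x_2$ will assemble them into a sawtooth finer than the smoothing radius.

*Construction.* Let $\gamma:=\int|x_2|\phi(x)\,dx\in(0,1]$ and $K:=4/\gamma$. Let $\rho_j>\nu_j$ be powers of $2$, to be chosen later. Put $M_j:=\rho_j/\nu_j$ and $R_j:=11M_j\rho_j$, and require that

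$$R_1\le1,\qquad R_{j+1}\le\nu_j.\tag{4.1}$$

Define

$$A_j:=\bigcup_{i=1}^{M_j}[(8i-1)\rho_j,(8i+1)\rho_j],\qquad U(u):=\min\Big\{|u|,\ \inf_j\big(\nu_j+\operatorname{dist}(u,A_j)\big)\Big\}.$$

The following continuous functions are also needed.

- $\Phi_{ji}(u)$ is $1$ for $|u-8i\rho_j|\le2\rho_j$, is $0$ for $|u-8i\rho_j|\ge3\rho_j$, and is affine in between. For $1\le i\le M_j$, its support lies in $[5\rho_j,R_j]$.
- $\varrho(u)$ equals $\rho_j$ on $[5\rho_j,R_j]$, is affine on each $[R_{j+1},5\rho_j]$, is constant for $u\ge R_1$, and is $0$ for $u\le0$.
- $\zeta_j$ is an odd function of period $2\rho_j$ with $|\zeta_j|=\operatorname{dist}(\cdot,\rho_j\mathbb Z)$. It is affine within distance $\rho_j/2$ of each zero.
- $\omega_j(y):=\max(-1,\min(1,y/\rho_j))$.

Let

$$f(x,y):=-2x_1+KU(x_2)-(|y|-\varrho(x_2))_++\sum_j\sum_{i=1}^{M_j}\Phi_{ji}(x_2)\,\zeta_j(x_1-i\nu_j)\,\omega_j(y).$$

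The functions $U$ and $\varrho$ are $1$-Lipschitz. The terms of the sum are uniformly Lipschitz, and have disjoint supports. So $f$ is Lipschitz. As a function of $y$, its successive slopes are $1$, a number in $[-\frac12,\frac12]$, and $-1$. So $f$ is concave in $y$.

Now $f(x,0)=-2x_1+KU(x_2)$, with $U>0$ away from $0$, and $f(x_1,0,y)=-2x_1-|y|$. Hence the unique solution is $\bar x=(c_1,0)$, $\bar y=0$, and $v(w)=-a-2c_1$. If all $M_j$ equal $M$, then

$$\nu_j+\operatorname{dist}(u,A_j)\ge(\nu_j/R_j)|u|=|u|/(11M^2),$$

so the problem has linear growth at every $w$.

*The smoothed value.* Fix $j$, write $\rho:=\rho_j$ and $\nu:=\nu_j$, and suppose that

$$K\nu\le\varepsilon\le\rho/12.\tag{4.2}$$

Take $a=0$, and denote mollification with radius $\varepsilon$ by a superscript. By (4.1), earlier generations have $\nu_i\ge\rho$, and later generations have $A_i\subset[0,\nu]$. Therefore

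$$U(u)\ge\min\{|u|-\nu,\ \rho,\ \nu+\operatorname{dist}(u,A_j)\}.\tag{4.3}$$

Suppose first that $\operatorname{dist}(x_2,A_j)\ge\rho/2$. For $|u-x_2|\le\varepsilon$, (4.3) gives $U(u)\ge\min(|u|,3\varepsilon)-\nu$. If $|x_2|\ge2\varepsilon$, this minimum is at least $\varepsilon$. Otherwise it equals $|u|$, whose mollified value is at least $\gamma\varepsilon$ by symmetry. Thus $U^\varepsilon(x_2)\ge\gamma\varepsilon-\nu$. Taking $y=0$, and noting that every $\omega_i$ is odd,

$$V_{\varepsilon\varepsilon}(x,w)\ge-2x_1+K(\gamma\varepsilon-\nu)-\varepsilon\ge-2x_1+2K\nu.\tag{4.4}$$

Suppose instead that $|x_2-8i\rho|<3\rho/2$, where $1\le i\le M_j$. Within distance $\varepsilon$ of $x_2$ we have $\Phi_{ji}=1$, $\varrho=\rho$ and $U\ge\nu$. With $H(y):=(|y|-\rho)_+$, it follows that

$$V_{\varepsilon\varepsilon}(x,w)=-2x_1+KU^\varepsilon(x_2)+\Theta\big(\zeta_j^\varepsilon(x_1-i\nu)\big),\qquad\Theta(z):=\max_y\,[z\omega_j^\varepsilon(y)-H^\varepsilon(y)].$$

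This maximum is attained in $|y|\le\rho+\varepsilon<1$, so it does not depend on $b$. The function $\Theta$ is even, convex and $1$-Lipschitz, and $\Theta(0)=0$. Taking $y=\pm(\rho-\varepsilon)$ gives $\Theta(z)\ge(1-\varepsilon/\rho)|z|$. So its slopes on $z>0$ lie in $[1-\varepsilon/\rho,1]$. Also $U^\varepsilon(x_2)\ge\nu$, with equality at $x_2=8i\rho$.

Within distance $\rho/4$ of $\rho\mathbb Z$ we have $\zeta_j^\varepsilon=\zeta_j$. Elsewhere $|\zeta_j^\varepsilon|\ge\rho/6>\nu/2$. Hence

$$\min_{1\le i\le M_j}|\zeta_j^\varepsilon(x_1-i\nu)|=\operatorname{dist}(x_1,\nu\mathbb Z).$$

Comparing with (4.4), the minimum of $V_{\varepsilon\varepsilon}$ over $x_2$ is $-2x_1+K\nu+\Theta(\operatorname{dist}(x_1,\nu\mathbb Z))$. This decreases in $x_1$. Restoring $a$,

$$v_{\varepsilon\varepsilon}(w)=-a-2c_1+K\nu+\Theta(\operatorname{dist}(c_1,\nu\mathbb Z)).$$

Let $r_j=\pm1$ be the derivative of $\operatorname{dist}(\cdot,\nu_j\mathbb Z)$. These are distinct Rademacher functions, so they are independent on $(1,2)$. If $\varepsilon_k$ satisfies (4.2), Proposition 2 gives, almost everywhere,

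$$|\pi_k(w)-2+r_j(c_1)|\le\varepsilon_k/\rho_j\le1/12.\tag{4.5}$$

*Choice of scales.* For (ii), there are $\theta\in(0,1)$, $\kappa>0$ and infinitely many $N$ with $\varepsilon_N\ge\kappa\varepsilon_{\lceil\theta N\rceil}$. To each block of indices $[k_1,k_2]=[\lceil\theta N\rceil,N]$, assign the power of two $\rho\in[12\varepsilon_{k_1},24\varepsilon_{k_1})$. Put $\nu:=\rho/M$, where $M\ge24K/\kappa$ is a fixed power of two. Then (4.2) holds throughout the block. A sufficiently sparse sequence of blocks satisfies (4.1). For (i), make the same choice with blocks of one index, and $\kappa=1$.

For (iii), there are $\theta$, $C$ and infinitely many $N$ with $\log(1/\varepsilon_N)\le C\log(1/\varepsilon_{\lceil\theta N\rceil})$. Divide $[\lceil\theta N\rceil,N]$ into a bounded number of blocks, on each of which $\log(1/\varepsilon_k)$ varies by a factor at most $5/4$. Let $[k_1,k_2]$ be the longest. Take the power of four $\rho\in[12\varepsilon_{k_1},48\varepsilon_{k_1})$, and put $\nu:=\rho^{3/2}$. For large $N$,

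$$K\nu\le\varepsilon_{k_1}^{5/4}\le\varepsilon_{k_2},$$

so (4.2) holds throughout the block. Since $11\rho^2/\nu\to0$, a sparse sequence of blocks again satisfies (4.1).

By (4.5), the average of $\pi_k$ over the $j$th block is within $1/12$ of $2-r_j(c_1)$. By independence, these averages diverge almost everywhere, and do not converge locally in measure. This proves (i). In (ii) and (iii), each block has length at least a fixed multiple of $k_2$. Convergence of $\bar\Gamma_N$, in either sense, would therefore force convergence of the block averages. This proves (ii) and (iii).

For (iv), use one generation for each sufficiently large $k$, with $\rho_k:=\varepsilon_k^{7/8}$ and $\nu_k:=\varepsilon_k^{9/8}$. Then $R_{k+1}=11\varepsilon_k^{10/8}$, so (4.1) and (4.2) hold. The errors $\varepsilon_k^{1/8}$ in (4.5) are summable. Khintchine's law of the iterated logarithm [11] for the independent signs $-r_k$ gives (iv). □

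## 5. Sufficient conditions

Return to a general stable problem, and allow $\alpha_k\ne\beta_k$. Write $j_k:=j(\varepsilon_k)$.

**THEOREM 2.** *Let* (MM) *be stable on $\Omega$.*

(i) *If $\log\delta_{\lceil\theta N\rceil}/\log\varepsilon_N\to0$ for each $\theta\in(0,1)$, then $\bar\Gamma_N\to\nabla v$ locally in measure on $\Omega$.*

(ii) *If $\varepsilon_{k+1}\le\delta_k^{\,q}$ for some $q>1$ and all large $k$, then $\bar\Gamma_N\to\nabla v$ almost everywhere on $\Omega$. Moreover, omitting finitely many initial terms,*

$$\sum_{k\le N}(\Gamma_k-P_{j_k}\nabla v)=O\big(\sqrt{N\log\log N}\big)\quad\text{almost everywhere}.\tag{5.1}$$

PROOF. Work on a cube $D$ as in Section 3, and let $e_k:=\Gamma_k-P_{j_k}\nabla v$. By Proposition 2, Proposition 4 applies to $e_k$. Lebesgue's differentiation theorem gives $P_{j_k}\nabla v\to\nabla v$ almost everywhere. So it suffices to estimate the sums of the $e_k$.

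Put

$$i_k:=\lceil(2A+1)\log_2(1/\delta_k)\rceil,\qquad d_k:=(P_{i_k}-P_{\lfloor j_k/2\rfloor})e_k.$$

Then $|d_k|\le C$, and parts (a) and (b) of Proposition 4 give

$$\|e_k-d_k\|_{L^1(D)}\le C\varepsilon_k^{1/2}.\tag{5.2}$$

The function $d_k$ is constant on dyadic cubes of side $2^{-i_k}$. If

$$i_k\le\lfloor j_l/2\rfloor,\tag{5.3}$$

then $d_l$ has mean zero on each of those cubes. In particular, $d_k$ and $d_l$ are then orthogonal.

(i) Fix $\theta\in(0,1)$. By hypothesis, (5.3) holds for all $k\le\theta l$ once $l$ is large. Counting the remaining pairs gives

$$\limsup_{N\to\infty}\Big\|\frac1N\sum_{k\le N}d_k\Big\|_{L^2(D)}^2\le C(1-\theta).$$

Let $\theta\to1$, and use (5.2).

(ii) Here $\log(1/\varepsilon_{k+L})\ge q^L\log(1/\delta_k)$ for all $L\ge1$ and large $k$. Hence $\sum\varepsilon_k^{1/2}<\infty$, and (5.2) shows that $\sum|e_k-d_k|<\infty$ almost everywhere. Also, for some fixed $L$, (5.3) holds whenever $l\ge k+L$.

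Thus, in each residue class modulo $L$, the $d_k$ are bounded martingale differences. The maximal form of Hoeffding's inequality [10] states that the first $N$ partial sums of real martingale differences bounded by $C$ all stay within $[-t,t]$, except with probability at most $2\exp(-t^2/(2C^2N))$. Apply it to each coordinate and each class, with $N=2^i$ and $t=2C\sqrt{2^i\log i}$. The exceptional probabilities are summable in $i$. The Borel-Cantelli lemma gives (5.1), and hence the convergence. □

**THEOREM 3.** *Let* (MM) *be stable on $\Omega$, with linear growth at almost every $w\in\Omega$. Assume that $\varepsilon_k/\delta_k$ is bounded.*

(i) *If $1/\varepsilon_k$ is rapidly varying, then $\bar\Gamma_N\to\nabla v$ locally in measure on $\Omega$.*

(ii) *If $\varepsilon_{k+1}\le\varepsilon_k/q$ for some $q>1$ and all large $k$, then $\bar\Gamma_N\to\nabla v$ almost everywhere on $\Omega$.*

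PROOF. Let $D$ and $e_k$ be as before. Let $E$ be the set of $w\in D$ at which (1.2) holds with a given constant $\chi$. The feasible sets are compact and vary continuously, by Proposition 1, so $E$ is closed. Countably many such sets cover almost all of $D$. It therefore suffices to prove convergence on $E$.

Define $\hat e_k$ to equal $e_k$ on those dyadic cubes of side $2^{-j_k}$ which meet $E$, and to equal $P_{j_k}e_k$ on the others. Then $\hat e_k=e_k$ on $E$, and $|\hat e_k|\le C$. By parts (a) and (c) of Proposition 4,

$$|P_j\hat e_k|\le C2^j\varepsilon_k\quad(j_0\le j\le j_k),\qquad\|\hat e_k-P_j\hat e_k\|_{L^1(D)}\le C'(2^j\varepsilon_k)^{-1/2}\quad(j\ge j_k).$$

Here $C'$ may also depend on $\chi$ and on $\sup\varepsilon_k/\delta_k$. For $k\le l$, take $j:=\lfloor(j_k+j_l)/2\rfloor$. Then

$$\Big|\int_D\hat e_k\cdot\hat e_l\Big|\le\Big|\int_D(\hat e_k-P_j\hat e_k)\cdot\hat e_l\Big|+\Big|\int_DP_j\hat e_k\cdot P_j\hat e_l\Big|\le C''(\varepsilon_l/\varepsilon_k)^{1/4}.$$

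Let $s_N:=N^{-1}\sum_{k\le N}\hat e_k$. In case (i), the last bound tends to zero as $l\to\infty$, uniformly for $k\le\theta l$. Counting pairs as in Theorem 2 gives $\|s_N\|_{L^2(D)}\to0$.

In case (ii), the bound is geometric in $l-k$, so $\|s_N\|_{L^2(D)}^2=O(1/N)$. Hence $s_{N^2}\to0$ almost everywhere. Since the terms $\hat e_k$ are bounded, the whole sequence $s_N$ tends to zero almost everywhere. □

REMARKS. When $\alpha_k=\beta_k$, the hypothesis of Theorem 2(i) says that $\log(1/\varepsilon_k)$ is rapidly varying. Theorems 2(i) and 3(i), with Theorem 1(iii) and (ii), thus give the two equivalences stated in the introduction. Theorem 1(iv) shows that the order in (5.1) cannot be improved.

The theorems concern global solutions, and do not assert convergence at a prescribed parameter. They nevertheless determine the generalized gradient of $v$ at every $w_0\in\Omega$, since a null set may be omitted in computing it [6, Theorem 2.5.1]. Under the hypothesis of Theorem 2(ii), there is a set $\Omega'$ of full measure in $\Omega$ such that $\partial v(w_0)$ equals the convex hull of the cluster points of $\lim_N\bar\Gamma_N(w)$ as $w\to w_0$ in $\Omega'$.
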